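# Near-Optimal Tradeoffs between Neurons, Time, and Accuracy for Spiking Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark, Livezey, Chang, and Bouchard implemented stable linear dynamical systems (LDSs) with non-leaky integrate-and-fire neurons that reset by subtraction. Assuming independent, uniform rounding remainders, they derived an error of order $1/(p\ell)$, where $p$ neurons carry each value and each update takes $\ell$ time-steps. We bound the best worst-case error attainable with this neuron, allowing arbitrary integer weights and making no statistical assumption. Fix $N$ neurons and a stable, controllable, $m$-dimensional rational LDS with invertible dynamics, and let $\ell$ grow. With bounded delays, the optimal error decays as a power of $\ell$ whose exponent lies between $N/m-10\sqrt{N/m}$ and $N/m$. With delays up to $D\le\ell$ and $N\ge20m$, the optimal number of correct bits is $\Theta\big((N/m)(D+\log\ell)\big)$. The lower bounds hold for all memoryless encoders and decoders and any number of input lines. In the original spike code, for frames of at least logarithmic length, we also reduce the residual to nearly that of rounding the exact state.

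## 1 Introduction

A recurrent computation on a neuromorphic chip must keep its state in membrane potentials and update it through binary spikes. How accurately this can be done depends on the number of neurons and on the time allowed for each update. Linear dynamical systems are a natural setting for this question, since they include the steady-state Kalman filter used in brain-machine interfaces.

Clark et al. [1] answered the question for one circuit. They represent a value by the spike count of $p$ neurons over a frame of $\ell$ steps, with separate populations for the two signs. Their main analytical result concerns an LDS with dynamics matrix $A$, state dimension $m$, and input dimension $n$. It states that the residual has steady-state covariance

$$\frac{2m+n}{6}\,\mathrm{sym}\Big((I-A)\sum_{k\ge0}A^k(A^k)^T\Big),\qquad \mathrm{sym}(X)=\tfrac12(X+X^T), \tag{1}$$

provided that the rounding remainders inside the circuit are independent and uniform. Relative to the dynamic range, the error is of order $1/(p\ell)$. Adding neurons therefore improves the constant, while the exponent of $1/\ell$ remains one.

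We show that the best exponent for the same neuron is asymptotically the number of neurons per state coordinate, when delays are bounded or the output is read from spike counts. We also determine, up to a constant factor in the number of bits, how much long delays add. Our circuits meet their error bounds at all times and for all inputs within the dynamic range.

Positional codes are a known way to make spiking arithmetic precise [2–6], and we use them. Two further ideas make the bounds match. One is an in-place update, which needs only about one neuron for each state digit in a base proportional to $\ell$. The other is a memory bound that holds however many input lines feed the network.

## 2 Methods

We use the neuron of [1]. A network has $N$ neurons and finitely many input lines, which are not counted in $N$. Let $\sigma_j(s)\in\{0,1\}$ indicate a spike of neuron or line $j$ at step $s$, with $\sigma_j(s)=0$ for $s<0$. At each step $s\ge0$, neuron $i$ performs

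$$v_i\leftarrow v_i+\sum_j\sum_{d=1}^{D}\alpha_{ijd}\,\sigma_j(s-d);\qquad\text{if }v_i\ge\beta_i:\ \text{spike and set }v_i\leftarrow v_i-\beta_i. \tag{2}$$

The weights, the positive thresholds, and the initial potentials are integers chosen by the designer. Self-connections are allowed. When $D>1$, two neurons may be joined by synapses of several delays. We do not impose the weight and crossbar limits of any particular chip.

The system to be implemented is

$$\mathbf x_t=A\mathbf x_{t-1}+B\mathbf u_t,\qquad\mathbf x_0=0,$$

with $A\in\mathbb Q^{m\times m}$, $B\in\mathbb Q^{m\times n}$, and spectral radius $\rho(A)<1$. We call it *nondegenerate* if $A$ is invertible and $(A,B)$ is controllable. Only the lower bounds use nondegeneracy.

All norms are maximum norms or the matrix norms they induce. Floors and the addition of scalars act componentwise. Put

$$\gamma=\sum_{k\ge0}\|A^k\|,\qquad\Gamma=\gamma(1+\|B\|).$$

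Unrolling the recursion shows that, for any sequence with $\hat{\mathbf x}_0=0$,

$$\|\hat{\mathbf x}_t-\mathbf x_t\|\le\gamma\max_{1\le t'\le t}\|\hat{\mathbf x}_{t'}-A\hat{\mathbf x}_{t'-1}-B\mathbf u_{t'}\|. \tag{3}$$

Frame $t\ge1$ consists of steps $(t-1)\ell,\dots,t\ell-1$. An *implementation* is a network with two fixed maps:

- The *encoder* maps $\mathbf u_t$ to a spike pattern on the input lines during frame $t$.
- The *decoder* maps the spike pattern of the neurons during frame $t$, shifted by a fixed latency $\lambda\ge0$, to an estimate $\hat{\mathbf x}_t$.

Both maps are memoryless, since otherwise they could run the LDS themselves. A *count decoder* uses only the $N$ spike counts.

An input sequence is *admissible* if $\|\mathbf u_t\|\le1$ and $\|\mathbf x_t\|\le1$ for all $t$. The *error* of an implementation is the supremum of $\|\hat{\mathbf x}_t-\mathbf x_t\|$ over admissible sequences and times. Let $\varepsilon(N,\ell,D)$ be the infimum of the error with at most $N$ neurons and delays at most $D$. Let $\varepsilon_{\rm count}(N,\ell)$ be the infimum with count decoders and unrestricted delays, which is the setting of [1]. Both are at most 1, the error bound of the zero output.

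## 3 Results

### 3.1 Space, time & accuracy

Our main result is the following.

**Theorem 1.** *Fix a stable, nondegenerate LDS and a number of neurons $N$. Put $\nu=N/m$ and let $\ell\to\infty$.*

*(a) If $\varepsilon$ denotes either $\varepsilon_{\rm count}(N,\ell)$ or $\varepsilon(N,\ell,D)$ with $D$ fixed, then*

$$\nu-10\sqrt\nu-o(1)\ \le\ \frac{\log(1/\varepsilon)}{\log\ell}\ \le\ \nu+o(1). \tag{4}$$

*(b) If $N\ge20m$ and $\ell$ is sufficiently large, then uniformly over $1\le D\le\ell$,*

$$\frac{\nu}{35}\,(D+\log_2\ell)\ \le\ \log_2\frac1{\varepsilon(N,\ell,D)}\ \le\ (1+o(1))\,\nu\,(D+\log_2\ell). \tag{5}$$

Thus each neuron is worth about $\log_2\ell$ bits of state through its spike count, and on the order of $D$ bits through its spikes in transit.

Sections 3.2–3.4 give the circuits and Section 3.5 gives the lower bounds. Appendix D combines them. The three circuits have latency $\lambda=0$. Their encoders and decoders only convert between numbers and digits, and the input digits arrive at the beginning of each frame.

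### 3.2 Reading membrane potentials with spikes

The multiplication circuit of [1] uses neurons that share a potential and have thresholds in arithmetic progression. We replace these by thresholds $1,L,\dots,L^{k-1}$, and choose the inhibition so that each step removes the largest power of $L$ that fits. Then $k$ neurons extract $k$ base-$L$ digits in at most $k(L-1)$ steps.

The outgoing synapses of this *reader* can add any rational linear function of the digits to another potential, so no multiplication neurons are needed. Passing the state between two sets of potentials gives the following bound (Appendix B.i).

**Theorem 2.** *For every stable LDS and all $k,\ell\ge1$, there is an implementation with $2mk+3$ neurons, unit delays, and a count decoder whose error is at most*

$$4\Gamma\,(2k/\ell)^k .$$

For dense matrices, the circuit of [1] has $2pm(m+n)$ multiplication neurons. Theorem 2 attains error $O(\ell^{-2})$ with $4m+3$ neurons in total.

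### 3.3 Updating the state in place

Theorem 2 reaches only half of the optimal exponent, because it reads each digit twice with different neurons. Some intermediate storage is needed to keep the new state from corrupting the unread part of the old one.

To shrink this storage, we cut the state into $K$ blocks of $h$ digits. The product of a block with $A$ can be written into blocks of equal or lower significance, with carries postponed to the next frame. If the least significant block is processed first, products therefore never reach an unprocessed block. One scratch space can then serve all blocks, provided that it is loaded by shared neurons. We arrange this with a single comparator per block and coordinate (Appendix B.ii).

**Theorem 3.** *Fix a stable LDS and integers $K,h\ge1$ with $Kh\ge3$. For all sufficiently large $\ell$, there is an implementation with*

$$m\big(K(h+3)+h+2\big)+2K+h+3$$

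*neurons, unit delays, and a count decoder whose error is $O(\ell^{\,2-Kh})$. Its weights have magnitude $O(\ell^{\,h+2})$. The implied constants depend on $A,B,K,h$.*

The choice $K=h$ gives the left side of (4). Keeping $h$ fixed instead gives arbitrarily large exponents with weights of fixed polynomial degree in $\ell$.

### 3.4 Storing the state in delays

With long delays, a neuron can emit a digit as a binary word and can store it by repetition. A digit then holds a number of bits proportional to $D$. All digits of the new state can be computed in parallel in two stages, so the update fits in a frame even when $D=\ell$ (Appendix B.iii).

**Theorem 4.** *For every stable LDS, $k\ge1$, and $1\le D\le\ell$, there is an implementation with $4mk+7$ neurons and delays at most $D$ whose error is at most*

$$4\Gamma\,\big(2J\cdot2^{-\lfloor D/4\rfloor}\big)^k,\qquad J=(m+n)k+2 .$$

### 3.5 Lower bounds

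A frame admits $2^{N\ell}$ spike patterns, and the input lines can write arbitrarily precise numbers into the potentials. It is therefore not evident that a count-based circuit can be nearly optimal among all codes.

The obstruction is that a non-leaky neuron adds its inputs without recording their order, whereas the state of the LDS depends on that order. Information about order must pass through the network's own spikes. Apart from the last $D$ steps, these spikes affect the future only through their total counts (Appendix C).

**Theorem 5.** *For every stable, nondegenerate LDS there is a constant $c=c(A,B)\ge2$ with the following properties.*

*(a) For all $N$ and $\ell$, $\ \varepsilon_{\rm count}(N,\ell)\ge c^{-1}(\ell+1)^{-N/m}$.*

*(b) If an implementation with $N$ neurons and delays at most $D\le\ell$ has error at most $2^{-b}$, where $b\ge1$, then*

$$mb\le N(D+\log_2\ell)+(N+c)\log_2(cb). \tag{6}$$

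### 3.6 The original spike code & the Kalman filter

We can also improve (1) without changing the input or output code. In this subsection only, we use the scale of [1]: the inputs are integer vectors, and $\|\mathbf u_t\|,\|\mathbf x_t\|\le p\ell$. Each input or output coordinate is the difference between the counts of two groups of $p$ lines or neurons. Input spikes may arrive at any time in their frame.

**Theorem 6.** *Consider a stable LDS and an integer $f\ge1$ such that*

$$k:=f+\lceil\log_2(2p\ell+1)\rceil\le\ell,\qquad\zeta:=\gamma2^{-f}<\tfrac12 .$$

*There is a network with $6mp+4np+2mk+3$ neurons, unit delays, and latency $2\ell+2$ whose output $\mathbf y_t$ in this code satisfies, for all $t$, all $i$, and all inputs in range,*

$$|y_{t,i}-x_{t,i}|\le\min\Big\{\tfrac12+\zeta,\ \ \operatorname{dist}(x_{t,i},\mathbb Z)+2\zeta\Big\}. \tag{7}$$

The proof is in Appendix B.iv. Outputs in this code are integers, so no network can do better by more than $2\zeta$ in any frame.

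To compare with (1), let $G=\sum_kA^k(A^k)^T$. Since $G=I+AGA^T$, the matrix in (1) equals

$$\frac{2m+n}{12}\Big(I+(I-A)G(I-A)^T\Big)\ \succeq\ \frac{2m+n}{12}\,I .$$

If the fractional parts of the exact states are uniformly distributed, (7) gives a mean squared error of at most $\frac1{12}+\zeta+4\zeta^2$ per coordinate. For small $\zeta$, this removes both the factor $2m+n$ and the recurrent amplification. The Kalman decoder of [1] has $2m+n=78$, and its parameters $p=21$, $\ell=25$ leave room for $f=14$.

## 4 Discussion

Binary and weighted spike codes have been used for addition and matrix multiplication [2, 4, 5], including bit-serial arithmetic [3]. Positional codes with unary digits appear in [6]. Spike coding networks implement LDSs and Kalman filters with leaky neurons and instantaneous recurrent synapses [7, 8]. Petri et al. [9] prove deterministic emulation bounds, proportional to the spike amplitude, for integrate-and-fire controllers of linear plants. To our knowledge, none of this work determines the best accuracy of a recurrent network of a given size.

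Several of our tools are classical. Retaining rounding remainders is a form of error feedback [10], and our block arithmetic draws on signed digits [11] and on carry-saving in threshold circuits [12]. The counts $(\ell+1)^N$ and $2^{N\ell}$ of available codewords are standard [13], and Theorem 5(a) follows directly from the first. Theorem 5(b) combines configuration counting, as used for counter machines [14] and neural timers [15], with a covering argument familiar from iterated function systems [16].

For the circuit of [1], accuracy depends on neurons and time only through the energy proxy $p\ell$. Theorem 1 shows that optimal circuits with bounded delays behave differently. For large networks and long frames, the number of correct bits grows linearly in $N$ but only logarithmically in $\ell$. With delays as long as a frame, the product $N\ell$ again governs the number of bits, up to a constant factor.

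Our results concern the neuron model (2), and we have not mapped the circuits onto hardware. Their weights generally exceed TrueNorth's range, and Theorem 3 needs long frames. The lower bound (6) does not cover multiplicative leak or reset to zero. The true second-order term in (4) and the leading constant in (5) for long delays remain open.

---

# Appendix

## A Circuit primitives

### A.i Registers & gating

Let $C_j(s)$ be the number of spikes of neuron or line $j$ before step $s$. Summing (2), the potential of neuron $i$ just before its threshold test at step $s$ is

$$v_i^{0}+\sum_{j,d}\alpha_{ijd}\,C_j(s-d+1)-\beta_iC_i(s), \tag{A.1}$$

where $v_i^0$ is its initial potential.

A *register* is a rational affine function of the counts $C_j(s)$. We specify it by an initial value and by the amount that each spike adds to it. A spike at step $s$ takes effect at step $s+1$. A register costs no neurons, since it is stored in the potentials of the neurons that test it.

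For any register $F$, one neuron with unit delays can fire exactly when $F\ge0$. Clear denominators so that $F=f_0+\sum_jf_jC_j$ has integer coefficients, and set

$$\beta_i=1,\qquad v_i^0=f_0+1,\qquad\alpha_{ii1}=f_i+1,\qquad\alpha_{ij1}=f_j\quad(j\ne i).$$

Then (A.1) equals $F+1$. With longer delays, the test may also contain terms $\sigma_j(s-d)=C_j(s-d+1)-C_j(s-d)$ for $1\le d<D$.

A *flag* is a register with values in $\{0,1\}$. Suppose that $F<M$ always holds, where $M>0$. For flags $\chi_1,\dots,\chi_q$, the test

$$F-M\sum_{a=1}^q(1-\chi_a)\ge0$$

succeeds exactly when $F\ge0$ and every flag equals 1. We call such a test *gated*.

Each construction below prescribes a run on which the gated quantities are bounded, uniformly over time and over the permitted inputs. We choose $M$ above these bounds. Induction on $s$ then shows that the network follows the prescribed run.

### A.ii Windows & slots

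A clock neuron with test $0\ge0$ fires at every step, so $s$ is a register. Fix a period $\Pi$ and a phase $1\le\phi\le\Pi$. A *pulse neuron* with own count $C$ and test

$$s+1-\phi-\Pi C\ge0$$

fires exactly at steps $\phi-1,\phi-1+\Pi,\dots$. Its count is $\lfloor(s-\phi)/\Pi\rfloor+1$.

Differences of such floors are indicators of periodic intervals. Hence the clock and $q$ pulse neurons divide each period into $q$ prescribed *windows*, each with a flag. The pulse on the last step of a window can also add a constant to any register.

Suppose that the windows partition each frame and have length at least $HS$, where $S\ge2$. Let $E$ be the number of completed windows and $\tau$ the number of steps since the current window began. Both are registers. For $1\le j<H$, a neuron with own count $C$ and test

$$\tau+1-jS-\ell(C-E)\ge0$$

fires once per window, when $\tau=jS-1$. Thus $C-E$ is a flag for $\tau\ge jS$. These $H-1$ neurons divide every window into $H$ *slots* of length at least $S$. The slot flags are shared by all windows.

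### A.iii Readers

Let $L\ge2$. Suppose that a register $R$ has value $R^0\in[0,L^k)$ at the start of a window of length at least $k(L-1)$. A *reader* consists of $k$ neurons gated by this window. For $0\le j<k$, neuron $j$ fires when $R\ge L^j$. Its spike subtracts $L^j-L^{j-1}$ from $R$ if $j\ge1$, and subtracts 1 if $j=0$.

Assume that nothing else changes $R$ during the window. When $L^j\le R<L^{j+1}$, neurons $0,\dots,j$ fire and together subtract $L^j$. The number of such steps is the $j$th base-$L$ digit of $\lfloor R^0\rfloor$. The reader therefore finishes within the window and leaves $R=R^0-\lfloor R^0\rfloor$.

If neuron $j$ fires $c_j$ times and $c_k=0$, the $j$th digit is $c_j-c_{j+1}$. Consequently, the reader and the closing pulse can add any fixed rational affine function of the digits to any other register. A count decoder can also recover the digits. To read a vector register, we use one reader per coordinate.

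## B Spiking linear dynamical systems

### B.i Proof of Theorem 2

If the stated bound is at least 1, use the zero output. Otherwise put

$$L=\lfloor\ell/(2k)\rfloor+1\ge2,\qquad\delta=4L^{-k},\qquad o=\lfloor L^k/2\rfloor .$$

Then $\Gamma\delta\le4\Gamma(2k/\ell)^k<1$.

Let $\hat{\mathbf u}_t$ be $\mathbf u_t$ truncated toward zero to a multiple of $\delta$. Starting from $\hat{\mathbf x}_0=\boldsymbol\varrho_0=0$, define

$$\boldsymbol\xi_t=\frac{A\hat{\mathbf x}_{t-1}+B\hat{\mathbf u}_t}{\delta}+\boldsymbol\varrho_{t-1},\qquad\hat{\mathbf x}_t=\delta\lfloor\boldsymbol\xi_t\rfloor,\qquad\boldsymbol\varrho_t=\boldsymbol\xi_t-\lfloor\boldsymbol\xi_t\rfloor .$$

The one-step error is $B(\hat{\mathbf u}_t-\mathbf u_t)+\delta(\boldsymbol\varrho_{t-1}-\boldsymbol\varrho_t)$. By (3), $\|\hat{\mathbf x}_t-\mathbf x_t\|\le\Gamma\delta<1$. Hence $\|\lfloor\boldsymbol\xi_t\rfloor\|<L^k/2$, which gives $\boldsymbol\xi_t+o\in[0,L^k)^m$.

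To realize the recursion, divide the frame into two windows of length at least $k(L-1)$. In the first window, the encoder sends the digits of $\hat{\mathbf u}_t/\delta+o$ as counts on $nk$ lines. Two vector registers satisfy, at the start of frame $t$,

$$X=\hat{\mathbf x}_{t-1}/\delta+o,\qquad Y=\boldsymbol\varrho_{t-1}.$$

In the first window, readers empty $X$. These readers, the input lines, and the closing pulse add $(A\hat{\mathbf x}_{t-1}+B\hat{\mathbf u}_t)/\delta+o$ to $Y$, so that $Y=\boldsymbol\xi_t+o$. In the second window, readers move the integer part of $Y$ to $X$.

This restores the invariant, and the counts in the second window determine $\hat{\mathbf x}_t$. The network has $2mk$ reader neurons, a clock, and two pulse neurons. ∎

### B.ii Proof of Theorem 3

Put $H=h+2$, $J=(m+n)Kh$, $\kappa=\max(1,\|A\|,\|B\|)$, and

$$L=2\Big\lfloor\frac{\ell}{4H(2K+1)}\Big\rfloor,\qquad Q=L^h,\qquad\mu_k=LQ^{-k},\qquad\delta=\mu_K=L^{1-Kh}.$$

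Since $Kh\ge3$, we may take $\ell$ large enough that

$$L\ge16,\qquad L\ge4J\kappa,\qquad\gamma J\kappa L\delta\le1. \tag{B.1}$$

**Balanced digits.** Let $o_q=\frac L2\sum_{j<q}L^j$, so that $\frac12L^q\le o_q\le\frac23L^q$. If an integer $z$ satisfies $|z|\le L^q/4$, then $0\le z+o_q<L^q$. Subtracting $L/2$ from each base-$L$ digit of $z+o_q$ gives the unique expansion

$$z=\sum_{j<q}g_jL^j,\qquad -L/2\le g_j<L/2 .$$

For $q=H$, write $z=\mathrm{lo}(z)+Q\,\mathrm{hi}(z)$, where $\mathrm{lo}(z)=\sum_{j<h}g_jL^j$. Then

$$|\mathrm{lo}(z)|\le\tfrac23Q,\qquad|\mathrm{hi}(z)|\le\tfrac23L^2,\qquad\mathrm{hi}(z)=0\ \text{ if }|z|\le Q/4. \tag{B.2}$$

**Blocks.** We use registers $R_1,\dots,R_K\in\mathbb Z^m$, initially zero, which represent $\sum_k\mu_kR_k$. Suppose that $\|\mathbf a\|\le\kappa Q\mu_k$. Repeated truncation toward zero gives integer vectors $\boldsymbol\omega_k,\dots,\boldsymbol\omega_K$ with

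$$\|\boldsymbol\omega_{k'}\|\le\kappa Q,\qquad\Big\|\mathbf a-\sum_{k'\ge k}\mu_{k'}\boldsymbol\omega_{k'}\Big\|\le\delta. \tag{B.3}$$

To *deposit $g$ copies of $\mathbf a$ from block $k$* means to add $g\boldsymbol\omega_{k'}$ to $R_{k'}$ for every $k'\ge k$. For fixed $\mathbf a$, this operation is linear in $g$.

**The update.** Let $\mathbf e_i$ denote the coordinate vectors. Frame $t$ consists of two parts.

1. Truncate $\mathbf u_t$ toward zero to a multiple $\hat{\mathbf u}_t$ of $\delta$. Expand $\hat u_{t,i}/\delta$ in $Kh$ balanced digits $g_{ij}$. For each $i,j$, deposit $g_{ij}$ copies of $\delta L^jB\mathbf e_i$ from block 1. Call the resulting register values $R_k^0$, and define $\hat{\mathbf x}_t=\sum_k\mu_kR_k^0$.

2. For $k=K,K-1,\dots,1$, let $\mathbf z_k$ be the current value of $R_k$, and let $g_{ij}$ now denote its $H$ balanced digits in coordinate $i$. Subtract $\mathbf z_k$ from $R_k$. If $k>1$, add $\mathrm{hi}(\mathbf z_k)$ to $R_{k-1}$. For each $i$ and $j<h$, deposit $g_{ij}$ copies of $\mu_kL^jA\mathbf e_i$ from block $k$.

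Each deposited vector satisfies the size condition for (B.3).

**Error bound.** Set $\hat{\mathbf x}_0=0$. We prove by induction on $t$ that

$$\|R_k^0\|\le J\kappa LQ/2\quad\text{for all }k,\qquad\|\hat{\mathbf x}_t-A\hat{\mathbf x}_{t-1}-B\mathbf u_t\|\le J\kappa L\delta. \tag{B.4}$$

Each deposit adds at most $\kappa LQ/2$ to the norm of a block and incurs error at most $L\delta/2$. Input truncation incurs error at most $\kappa\delta$. This proves (B.4) for $t=1$.

Assume (B.4) through frame $t$. By (3) and (B.1), $\|\hat{\mathbf x}_t\|\le2$. Deposits from blocks after $k$ do not affect $R_k$, so

$$\mathbf z_K=R_K^0,\qquad\mathbf z_k=R_k^0+\mathrm{hi}(\mathbf z_{k+1})\quad(k<K).$$

Descending induction on $k$ gives

$$\|\mathbf z_k\|\le L^2Q/8+\tfrac23L^2\le L^H/4,$$

so all the required expansions exist. Since $\mu_{k-1}=Q\mu_k$, the carries telescope:

$$\hat{\mathbf x}_t=\mu_1\mathbf z_1+\sum_{k\ge2}\mu_k\,\mathrm{lo}(\mathbf z_k).$$

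It follows that

$$\|\mathbf z_1\|\le\frac{2Q}{L}+\frac23\cdot\frac Q{Q-1}\le\frac Q4 .$$

By (B.2), $\mathrm{hi}(\mathbf z_1)=0$, and therefore

$$\hat{\mathbf x}_t=\sum_{k=1}^K\mu_k\,\mathrm{lo}(\mathbf z_k). \tag{B.5}$$

After part 2, all old contents and carries have been subtracted. The blocks contain only the $mKh$ new deposits, whose exact values sum to $A\hat{\mathbf x}_t$ by (B.5). The next input adds $nKh$ deposits, making $J$ in total. Thus each block has norm at most $J\kappa LQ/2$, and the one-step error is at most $JL\delta/2+\kappa\delta\le J\kappa L\delta$.

This proves (B.4) for $t+1$. By (3), the error is at most $\gamma J\kappa L^{2-Kh}=O(\ell^{\,2-Kh})$.

**The network.** Divide the frame into an input window followed by a copy window and a read window for each $k=K,\dots,1$. By the choice of $L$, every window can have length at least $2LH$. Divide each window into $H$ slots of length at least $2L$. Label the slots $H-1,\dots,0$ in time order, and call their flags $\psi_j$.

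In the input window, line $(i,j)$ sends $g_{ij}+L/2$ spikes. These spikes and the closing pulse perform part 1.

For each coordinate $i$, introduce a scratch register $T_i$ and a flag $P_i$, both initially zero. Two kinds of neuron load $T_i$.

- *Comparator $(k,i)$* is gated by copy window $k$ and by $1-P_i$. It fires when $R_{k,i}+o_H-T_i-\sum_jL^j\psi_j\ge0$. Its spike adds 1 to $P_i$.
- *Adder $(i,j)$*, for $0\le j<H$, fires when $\psi_j=P_i=1$. Its spike subtracts 1 from $P_i$ and adds $L^j$ to $T_i$. The adders are shared by all blocks.

During copy window $k$, the register $R_k$ is constant. We claim that at the start of slot $j$,

$$P_i=0,\qquad0\le R_{k,i}+o_H-T_i<L^{j+1}.$$

This holds for $j=H-1$ because $T_i=0$. While the difference is at least $L^j$, the comparator and the adder fire on consecutive steps and reduce it by $L^j$. This happens at most $L-1$ times, so it finishes within the slot and establishes the claim for the next slot. At the end of the window, $T_i=z_{k,i}+o_H$.

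In read window $k$, an $H$-neuron reader belonging to $(k,i)$ empties $T_i$. Its digits are $g_{ij}+L/2$. Every operation in stage $k$ of part 2 is affine in these digits, so the readers and the closing pulse perform that stage. By (B.5), a count decoder recovers $\hat{\mathbf x}_t$.

There are $mKH$ reader neurons, $mK$ comparators, $mH$ adders, and $1+(2K+1)+(H-1)$ timing neurons. These sum to the stated number.

Finally, all registers have integer coefficients. A spike of a reader, adder, or input line changes $R_k$ or $T_i$ by $O(L^{h+1})$, and there are $O(L)$ such spikes per frame. The pulse constants are $O(L^{h+2})$. Hence the gated registers are $O(L^{h+2})$ throughout the run, and so are the gating constants and all weights. ∎

### B.iii Proof of Theorem 4

We may assume that the stated bound is below 1. Put $w=\lfloor D/4\rfloor$ and $L=2^{\,w-\lceil\log_2J\rceil}$. Then

$$L\ge2,\qquad JL\le2^w,\qquad4\Gamma L^{-k}\le4\Gamma(2J2^{-w})^k<1 .$$

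**Words.** Let $W_1,W_2,W_3$ be the first three windows of a frame, each of length $w$. A neuron or line *carries the word* $z\in\{0,\dots,2^w-1\}$ in a window if it emits the bits of $z$ there, most significant first, and is silent for the rest of the frame.

The pulse closing $W_1$ carries the word 1. A start neuron with own count $C$ and test $-C\ge0$ carries $2^{w-1}$ in the first frame and 0 afterwards.

Let $F=\sum_zf_zz$ be a rational linear combination of words, with $0\le F<2^w$. We claim that one neuron can carry $\lfloor F\rfloor$ in $W_2$ or $W_3$, provided that all these words are carried in earlier windows of the same frame.

Suppose that $z$ is carried $\Delta_z\in\{1,2\}$ windows earlier, by the spike train $\sigma_z$. Let $\sigma$ be the new neuron's own spike train. Gate the following test by its window:

$$\sum_zf_z\,2^{-(\Delta_z-1)w}\sum_{d=1}^{3w-1}2^{d-1}\sigma_z(s-d)\ -\ \sum_{d=1}^{w-1}2^{w-1+d}\sigma(s-d)\ \ge\ 2^{w-1}. \tag{B.6}$$

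This test is permitted because $3w-1<D$. Since $\ell\ge4w$, no word from a previous frame enters the sums.

Number the steps of each window $0,\dots,w-1$. At step $q$, bit $q'$ of $z$ has age $d=\Delta_zw+q-q'$. Its coefficient is therefore $f_z2^q2^{w-1-q'}$, and the first sum equals $2^qF$. The second sum is $2^q$ times the value of the bits already emitted. So (B.6) asks whether the remaining part of $F$ is at least $2^{w-1-q}$. This produces the binary expansion of $\lfloor F\rfloor$ and proves the claim.

**The recursion.** In $W_1$, the encoder sends the first $k$ base-$L$ digits of each coordinate of $(\mathbf u_t+2)/4$ as words. Let $\hat{\mathbf u}_t$ be the input that they represent. With $\hat{\mathbf x}_0=0$, define

$$\boldsymbol\xi_t=\tfrac14\big(A\hat{\mathbf x}_{t-1}+B\hat{\mathbf u}_t+2\big),\qquad\hat{\mathbf x}_t=4L^{-k}\lfloor L^k\boldsymbol\xi_t\rfloor-2 .$$

By (3), the error is at most $4\Gamma L^{-k}<1$. Hence $\|\hat{\mathbf x}_t\|<2$ and $\boldsymbol\xi_t\in[0,1)^m$.

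Suppose that, for $t\ge2$, the $mk$ digits of $(\hat{\mathbf x}_{t-1}+2)/4$ are carried in $W_1$ by *tap* neurons, which are silent for $t=1$. Each coordinate $\xi$ of $\boldsymbol\xi_t$ then has the form

$$\xi=\sum_{a=1}^J\theta_ag_a,\qquad g_a\in\{0,\dots,L-1\},$$

with fixed rational $\theta_a$. The $g_a$ are the tap words, the input words, the constant 1, and the indicator of $t=1$. The last is a rescaling of the start neuron's word and corrects for the silent taps.

Write $\{\cdot\}$ for the fractional part. For $1\le j\le k$, one neuron carries in $W_2$ the word

$$e_j=\Big\lfloor\sum_a\{L^j\theta_a\}\,g_a\Big\rfloor .$$

This is possible because the sum lies in $[0,JL)$. We have

$$\lfloor L^j\xi\rfloor=e_j+\sum_a\lfloor L^j\theta_a\rfloor g_a,\qquad\lfloor\xi\rfloor=0 .$$

Thus the new digit $\lfloor L^j\xi\rfloor-L\lfloor L^{j-1}\xi\rfloor$ is a linear combination of words in $W_1$ and $W_2$. It lies in $[0,L)$, so a second neuron can carry it in $W_3$. The decoder reads these words.

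**Storage.** Write $\ell=q_0w+r$ with $0\le r<w$, so that $q_0\ge4$. Each new digit has a *loop* neuron, gated by positions $[3w,q_0w)$ of the frame. It fires if either it or the digit neuron fired $w$ steps earlier. It therefore repeats the word, with the last copy in $[(q_0-1)w,q_0w)$.

The corresponding tap is gated by $W_1$ and fires if the loop fired $w+r$ steps earlier. It carries the word in the next frame, as required. Both lags are less than $D$.

Each digit uses four neurons. The clock, the start neuron, and at most five pulse neurons bring the total to at most $4mk+7$. ∎

### B.iv Proof of Theorem 6

Put $\delta=2^{-f}$ and $o=(p\ell+\frac12)/\delta\in\mathbb Z$. Starting from $\hat{\mathbf x}_0=\boldsymbol\varrho_0=\boldsymbol\varrho_{-1}=0$, define

$$\boldsymbol\xi_t=\frac{A\hat{\mathbf x}_{t-1}+B\mathbf u_t}{\delta}+\boldsymbol\varrho_{t-2},\qquad\hat{\mathbf x}_t=\delta\lfloor\boldsymbol\xi_t\rfloor,\qquad\boldsymbol\varrho_t=\boldsymbol\xi_t-\lfloor\boldsymbol\xi_t\rfloor,$$

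and let $\mathbf y_t=\lfloor\hat{\mathbf x}_t+\frac12\rfloor$. By (3), $\|\hat{\mathbf x}_t-\mathbf x_t\|\le\zeta$. Therefore

$$|y_{t,i}-x_{t,i}|\le\operatorname{dist}(\hat x_{t,i},\mathbb Z)+\zeta,$$

which implies (7).

Since $\zeta<\frac12$, we have $\boldsymbol\xi_t+o\in[0,2^k)^m$ and $\|\mathbf y_t\|\le p\ell$. Deleting the lowest $f$ bits of $\lfloor\boldsymbol\xi_t+o\rfloor$ gives $\mathbf y_t+p\ell$. Thus $\mathbf y_t$ is affine in these bits.

The network uses *internal frames*, which are the frames shifted one step later. A clock and two pulse neurons of period $2\ell$ supply flags for their parity.

Each input line has two relay neurons, one gated by each parity. A relay fires when the line's count exceeds the sum of the two relay counts. Every input spike in frame $t$ is thus repeated in internal frame $t$ by the relay of that parity.

Take vector registers $Y^0,Y^1,O^0,O^1$, with superscripts read modulo 2. At the start of internal frame $t$, we maintain

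$$Y^{t-1}=\boldsymbol\xi_{t-1}+o,\qquad Y^t=\boldsymbol\varrho_{t-2},\qquad O^{t-1}=0,\qquad O^t=\mathbf y_{t-2},$$

where $\boldsymbol\xi_0=\mathbf y_0=\mathbf y_{-1}=0$. Two operations run during this frame.

1. Base-2 readers read $Y^{t-1}$, which takes at most $k\le\ell$ steps. Together with the relays and the closing pulse, they add $(A\hat{\mathbf x}_{t-1}+B\mathbf u_t)/\delta+o$ to $Y^t$ and add $\mathbf y_{t-1}$ to $O^{t-1}$.

2. Each coordinate of $O^t$ is emptied by $2p$ emitters gated by the parity of $t$. For $1\le j\le p$, positive emitter $j$ fires when $O_i^t\ge j$ and subtracts 1. Negative emitter $j$ fires when $O_i^t\le-j$ and adds 1. Each step moves $O_i^t$ toward zero by $\min(p,|O_i^t|)$, so $\ell$ steps suffice.

These operations restore the invariant. To initialize it, set $Y^1=O^0=0$, so that no reader or emitter fires at step 0. Choose the initial values of $Y^0$ and $O^1$ so that they equal $o$ and $0$ after the pulse at step 0.

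Finally, one output neuron for each coordinate, sign, and $j$ repeats the spikes of the two corresponding emitters one step later. It fires when their combined count exceeds its own. The two emitters have opposite parities and never fire together. The output populations therefore encode $\mathbf y_t$ with latency $2\ell+2$.

The network has $4np$ relays, $2mk$ reader neurons, $4mp$ emitters, $2mp$ output neurons, and three timing neurons. ∎

## C Proof of Theorem 5

### C.i Reachable states & count decoders

Every input sequence with $\|\mathbf u_t\|\le1/\Gamma$ is admissible. By controllability, there is a cube $\mathcal K=[-r,r]^m$, with $r>0$, each of whose points is reached from zero by $m$ such inputs.

A count decoder has at most $(\ell+1)^N$ possible outputs. If its error is $\epsilon$, the cubes of radius $\epsilon$ around these outputs cover $\mathcal K$. Comparing volumes gives $\epsilon\ge r(\ell+1)^{-N/m}$, which proves (a).

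### C.ii A fixed input alphabet

Put $M=A^m$. Since $M$ is invertible, $M\mathcal K$ is a neighborhood of zero. By compactness, there is a finite set $\mathcal F\subset\mathcal K$ with $\mathcal K\subseteq\mathcal F+M\mathcal K$. Iterating this inclusion gives

$$\mathcal K\subseteq\mathcal F+M\mathcal F+\dots+M^{q-1}\mathcal F+M^q\mathcal K. \tag{C.1}$$

For each $\mathbf f\in\mathcal F$, fix a sequence of $m$ inputs of norm at most $1/\Gamma$ that drives zero to $\mathbf f$. Call it the *letter* $\mathbf f$. This alphabet depends only on $A$ and $B$. Presenting the letters $\mathbf f_{q-1},\dots,\mathbf f_0$ in that order gives

$$\mathbf x_{mq}=\sum_{j<q}M^j\mathbf f_j .$$

Since $\rho(M)<1$, there is a constant $c_1=c_1(A,B)$ such that, for every $b\ge1$, some integer $1\le q\le c_1b$ satisfies $r\|M^q\|\le2^{-b}$. By (C.1), every point of $\mathcal K$ is then within $2^{-b}$ of a state reached by $q$ letters.

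### C.iii Counting configurations

Consider all input sequences consisting of $q$ letters followed by zeros. By (A.1), all spikes after frame $mq+1$ are determined by the following data at the end of that frame.

1. *The total counts of the neurons.* These take at most $\big((mq+2)\ell\big)^N$ values.
2. *The spikes of the neurons in the last $D$ steps.* These take at most $2^{ND}$ values.
3. *The total counts of the input lines.* Since the encoder is fixed and memoryless, these depend only on how often each letter occurs. They take at most $(q+1)^{|\mathcal F|}$ values, whatever the number of lines.
4. *The input spikes in the last $D$ steps.* These are the same for all our sequences, because $D\le\ell$ and $\mathbf u_{mq+1}=0$.

The estimate $\hat{\mathbf x}_{mq+2}$ depends only on spikes after frame $mq+1$. It therefore takes at most

$$Z=\big((mq+2)\ell\big)^N\,2^{ND}\,(q+1)^{|\mathcal F|}$$

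values on these sequences.

On the other hand, $\mathbf x_{mq+2}=A^2\mathbf x_{mq}$. If the error is at most $2^{-b}$, then every point of $A^2\mathcal K$ lies within $(1+\|A^2\|)2^{-b}$ of one of these estimates. Comparing volumes gives

$$Z\ge|\det A|^2\Big(\frac{r}{1+\|A^2\|}\Big)^m2^{mb}.$$

Taking logarithms and using $q\le c_1b$, we obtain

$$mb\le N(D+\log_2\ell)+N\log_2(mc_1b+2)+|\mathcal F|\log_2(c_1b+1)+c_2,$$

where $c_2=c_2(A,B)$. This implies (6) for a sufficiently large $c(A,B)$. ∎

## D Proof of Theorem 1

**Upper bounds on accuracy.** For count decoders, the right side of (4) follows from Theorem 5(a).

For general decoders, fix $\eta>0$ and put $\Lambda=D+\log_2\ell$. If $\log_2(1/\varepsilon)>(1+\eta)\nu\Lambda$, we may apply (6) with $b=(1+\eta)\nu\Lambda$, which is at least 1 for large $\ell$. This gives

$$\eta N\Lambda\le(N+c)\log_2\big(c(1+\eta)\nu\Lambda\big).$$

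The inequality fails for large $\Lambda$, and hence for large $\ell$ uniformly in $D\le\ell$. This proves the right sides of (4) and (5).

**The left side of (4).** For $\nu\le100$, it follows from $\varepsilon\le1$. For $\nu>100$, apply Theorem 3 with $K=h=\lfloor\sqrt\nu\rfloor-4$. The number of neurons is

$$m(h^2+4h+2)+3h+3\le m(h+4)^2\le N,$$

and the exponent is

$$h^2-2\ge(\sqrt\nu-5)^2-2\ge\nu-10\sqrt\nu .$$

This implementation has both unit delays and a count decoder, so it serves for both meanings of $\varepsilon$.

**The left side of (5).** Put $b^*=\log_2(1/\varepsilon(N,\ell,D))$. Since $N\ge20m$,

$$\Big\lfloor\frac{N-3}{2m}\Big\rfloor\ge\frac{2\nu}5,\qquad\Big\lfloor\frac{N-7}{4m}\Big\rfloor\ge\frac\nu8 .$$

Theorems 2 and 4 therefore give

$$b^*\ge\frac{2\nu}5\log_2\ell-O(1),\qquad b^*\ge\frac{\nu D}{32}-O(1),$$

with constants depending only on $A,B,N$. Hence

$$\nu(D+\log_2\ell)\le34.5\,b^*+O(1).$$

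For sufficiently large $\ell$, this gives $b^*\ge\nu(D+\log_2\ell)/35$ for every $1\le D\le\ell$. ∎
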